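\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Prob}{\mathcal{P}_2^*(\mathbb{R}^2)}
\newcommand{\Wht}{\mathcal{W}}
\newcommand{\Orth}{\mathrm{O}_2}
\newcommand{\dA}{d_{\mathcal A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{From Orthogonal Orbits to Eight Directions:\\
Complete and Stable Radon--CDT Features\\ for Affine Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complete and Stable Radon--CDT Features for Affine Classes}
\institute{}
\maketitle

\begin{abstract}
Aggregating normalized Radon cumulative distribution transforms over the
projection direction gives affine-invariant features that need no alignment,
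but can confuse distinct affine classes. We determine how many directions must
be coupled before averaging to remove this ambiguity. For planar probability
measures with finite, positive definite covariance, eight directions suffice
and seven do not. For orientation-preserving maps, the exact number is four.
We also prove that a bounded number of directions gives a quasi-polynomial
margin: any two classes at whitened sliced Wasserstein distance $\gamma$ are
separated by $\exp(-C\log^7(1/\gamma))$ by a Lipschitz feature coupling sixteen
directions. The constant $C$ is absolute, and no smoothness, support or
genericity condition is imposed.
\end{abstract}

\section{Introduction}

The \emph{Radon cumulative distribution transform} (R-CDT) describes a planar
probability measure by the quantile functions of its projections
\cite{kolouri}. It turns the sliced Wasserstein distance \cite{bonneel} into an
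$\mathrm L^2$-distance. The \emph{normalized R-CDTs} (NR-CDTs) standardize these
slices and aggregate them over the direction \cite{bbb1,bbb2,bbb3}, so that
affine-invariant features can be computed from each image separately.
Sonis, Bresch and Kutyniok \cite{sbk} observed that this aggregation can merge
different affine classes. They restore injectivity by keeping all slices of the
whitened measure. Their metric $\dA$ on affine classes, however, requires an
orthogonal alignment for each pair of inputs.

We ask whether aggregation itself can be made complete and stable. A feature of
\emph{order $k$} evaluates $k$ slices at fixed relative angles and averages the
result over all rotations and reflections. The closest earlier work concerns
autocorrelations. Gr\"unbaum and Moore \cite{gm} proved that order six
determines a rational-valued function on a finite cyclic group up to
translation, and that no fixed order does so for real-valued functions.
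There are extensions to other finite abelian groups \cite{pebody,casper},
to finite planar sets \cite{prs}, and to functions on the line \cite{jk}.
These uniqueness theorems assume exactly equal correlations. Slices are
real-valued and depend on a continuous angle, and a classifier needs a margin
that survives perturbations.

We show that order eight determines every affine class, and that order seven
does not. Moreover, the largest difference $\Delta_{16}$ between
$1$-Lipschitz features of order sixteen satisfies
\begin{equation*}
  \exp\bigl(-C\log^7(1/\dA)\bigr)\;\le\;\Delta_{16}\;\le\;16\,\dA
  \qquad\text{whenever } 0<\dA\le\tfrac12,
\end{equation*}
see Thm.~\ref{thm: main}. The main step is a stable reconstruction theorem for
binary step functions with arbitrary jump positions (Thm.~\ref{thm: step}).
Rounding all jumps to a common grid costs an exponential factor. We instead
find a grid inside a sumset of the large Fourier spectrum, using Sanders'
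Bogolyubov--Ruzsa lemma \cite{sanders}. On this grid, approximately equal
correlations become equal integers.

\section{Background and Limitation of Low-Order Aggregation}

We write $\T\coloneqq\R/\Z$, $e(t)\coloneqq\exp(2\pi\mathrm it)$,
$\theta_t\coloneqq(\cos2\pi t,\sin2\pi t)$ and $H\coloneqq\mathrm L^2(0,1)$.
The orthogonal group $\Orth$ acts on the angles by the maps $t\mapsto s\pm t$
and carries its Haar probability measure. The letter $C$ denotes absolute
constants.

\subsection{The Whitened R-CDT}

Let $\Prob$ consist of the probability measures $\mu$ with finite second moment
and positive definite covariance $\Sigma_\mu$. The \emph{affine class} $[\mu]$
is the set of images of $\mu$ under invertible affine maps. With $m_\mu$ the
mean, let $\Wht[\mu]$ be the image under $x\mapsto\Sigma_\mu^{-1/2}(x-m_\mu)$.
The \emph{whitened R-CDT} $X_\mu\colon\T\to H$ assigns to $t$ the quantile
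function of $\langle\cdot,\theta_t\rangle_\#\Wht[\mu]$. It is shown in
\cite{sbk} that $\nu\in[\mu]$ if and only if $X_\nu=X_\mu\circ O$ for some
$O\in\Orth$, and that
\begin{equation*}
  \dA(\mu,\nu)\coloneqq\min_{O\in\Orth}
  \Bigl(\int_\T\|X_\mu(t)-X_\nu(Ot)\|^2\dd t\Bigr)^{1/2}
\end{equation*}
is a metric on affine classes. Let $\dA^+$ be the minimum over rotations only.
Since whitening preserves orientation, $\dA^+$ vanishes exactly for measures
related by an affine map of positive determinant.

We call a $2\pi$-Lipschitz map from $\T$ to the unit sphere of $H$ a
\emph{loop}.

\begin{lemma}\label{lem: loop}
For every $\mu\in\Prob$, the map $X_\mu$ is a loop.
\end{lemma}
\begin{proof}
Let $Y$ have law $\Wht[\mu]$. Then
$\|X_\mu(t)\|^2=\mathbb E\langle Y,\theta_t\rangle^2=1$. The monotone coupling
is optimal, so
$\|X_\mu(t)-X_\mu(s)\|^2\le\mathbb E\langle Y,\theta_t-\theta_s\rangle^2
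=|\theta_t-\theta_s|^2$. \qed
\end{proof}

\subsection{Features of Order $k$}

For a loop $f$ and angles $\mathbf t\in\T^k$, let $\Lambda_f(\mathbf t)$ be the
law of $(f(Ot_1),\dots,f(Ot_k))$ for Haar distributed $O\in\Orth$.
A \emph{mean feature of order $k$} is a map
\begin{equation*}
  \mu\longmapsto\int\Phi\dd\Lambda_{X_\mu}(\mathbf t)
  =\int_{\Orth}\Phi\bigl(X_\mu(Ot_1),\dots,X_\mu(Ot_k)\bigr)\dd O
\end{equation*}
with $\Phi\colon H^k\to\R$ bounded and Borel. A \emph{range feature of order
$k$} is any function of the support of $\Lambda_{X_\mu}(\mathbf t)$, that is, of
the set of attained tuples. Both kinds are affine invariant. The max-normalized
R-CDT \cite{bbb1} is a range feature of order one.

For loops $f,g$, we define the \emph{margin of order $k$} by
\begin{equation*}
  \Delta_k(f,g)\coloneqq\sup_{\mathbf t,\Phi}
  \Bigl|\int\Phi\dd\Lambda_f(\mathbf t)-\int\Phi\dd\Lambda_g(\mathbf t)\Bigr|,
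\end{equation*}
where $\Phi$ is $1$-Lipschitz for the distance $\sum_l\|x_l-y_l\|$. This
pseudometric is nondecreasing in $k$. It vanishes if and only if
$\Lambda_f(\mathbf t)=\Lambda_g(\mathbf t)$ for all $\mathbf t$. Averaging over
rotations only defines $\Delta_k^+$. We abbreviate
$\Delta_k(\mu,\nu)\coloneqq\Delta_k(X_\mu,X_\nu)$. Coupling the two laws by an
optimal alignment gives
\begin{equation}\label{eq: upper}
  \Delta_k(\mu,\nu)\le k\,\dA(\mu,\nu),\qquad
  \Delta^+_k(\mu,\nu)\le k\,\dA^+(\mu,\nu).
\end{equation}

\subsection{Non-injectivity up to Order Seven}

We first show that the angular dependence of the slices can be prescribed.

\begin{lemma}\label{lem: realize}
Let $\Gamma_1,\Gamma_2\colon\T\to\R$ be smooth and $\frac12$-periodic. There are
$\mu_1,\mu_2\in\Prob$ with positive continuous densities and finite moments of
all orders such that $X_{\mu_i}=\Psi\circ\Gamma_i$ for one continuous injection
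$\Psi\colon\Gamma_1(\T)\cup\Gamma_2(\T)\to H$.
\end{lemma}
\begin{proof}
Fix a real $\chi\in C_{\mathrm c}^\infty((1,2))\setminus\{0\}$, and define $h_i$
by its Fourier transform $\widehat h_i(\rho\theta_t)=\chi(\rho)\Gamma_i(t)$,
$\rho\ge0$. This transform is smooth, real, even, compactly supported, and zero
near the origin. Hence $h_i$ is a real Schwartz function all of whose moments
vanish. By the Fourier slice theorem, its projection in direction $\theta_t$ is
$\Gamma_i(t)q$, where $\widehat q(\rho)=\chi(|\rho|)$. The radial function
\begin{equation*}
  h_0(x)\coloneqq\exp(-|x|^2)+\max_{|y|=|x|}\bigl(|h_1(y)|+|h_2(y)|\bigr)
\end{equation*}
is continuous and rapidly decreasing. Let $q_0$ be its projection, and let
$\mu_i$ have density $(h_0+h_i)/\int h_0$. Both measures are centered and have
the same scalar covariance, so they are whitened by the same dilation. Their
projections have the densities $(q_0+\Gamma_i(t)q)/\int h_0$. Thus $X_{\mu_i}(t)$
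is an injective function $\Psi$ of $\Gamma_i(t)$. It is continuous because
$X_{\mu_i}$ is continuous and $\T$ is compact. \qed
\end{proof}

Next, we encode binary patterns in $\Gamma$. Fix smooth even functions
$\beta_0,\dots,\beta_4\ge0$ with disjoint supports in $(-\frac12,\frac12)$. Let
$\beta_1,\dots,\beta_4$ have maximum $1$, and let $\beta_0$ attain its maximum
$2$ only at $0$. For a family $\Ec=(E_1,\dots,E_4)$ of $L$-periodic subsets of
$\Z$, put
\begin{equation*}
  \Gamma_\Ec(t)\coloneqq\sum_{x\in\Z}
  \Bigl(\beta_0+\sum_{i=1}^4\one_{E_i}(x)\beta_i\Bigr)(2Lt-x).
\end{equation*}
This function has the following two properties.
\begin{enumerate}
\item[a)] We have $\Gamma_\Ec(-t)=\Gamma_{-\Ec}(t)$. Moreover, $\Gamma_\Ec$ and
$\Gamma_{\Ec'}$ are translates only if $\Ec$ and $\Ec'$ are, since the value
$2$ marks the points with $2Lt\in\Z$.
\item[b)] Write $2Ls=x+\sigma$ with $x\in\Z$ and $\sigma\in[0,1)$. The tuple
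$(\Gamma_\Ec(s+t_l))_{l\le k}$ is a function of at most $k$ \emph{bits}
$\one_{E_i}(x+h)$. This function and the pairs $(i,h)$ depend only on $\sigma$
and $\mathbf t$. For uniform $s$, the integer $x$ is uniform modulo $L$ and
independent of $\sigma$.
\end{enumerate}
We combine two independent ambiguities of order three. For such ambiguities on
cyclic groups of composite order, see \cite{gm,kk}.

\begin{proposition}\label{prop: seven}
There are $\mu,\nu\in\Prob$ with positive continuous densities and finite
moments of all orders such that $\nu\notin[\mu]$ and
$\Delta_7(\mu,\nu)=\Delta_3^+(\mu,\nu)=0$.
\end{proposition}
\begin{proof}
Let $L\coloneqq60\cdot1001$ and
\begin{align*}
  E_1&\coloneqq\{-1,0,1\}+12\Z,& E_3&\coloneqq\{-3,\dots,3\}+77\Z,\\
  E_2&\coloneqq\{-1,0,1\}+15\Z,& E_4&\coloneqq\{-3,\dots,3\}+91\Z.
\end{align*}
For $a,b\in\{\pm1\}$, let $\Ec^{a,b}\coloneqq(E_1,E_2+a,E_3,E_4+b)$, so that
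$-\Ec^{a,b}=\Ec^{-a,-b}$. If $\Ec^{a,b}+s=\Ec^{a',b'}$, then $s\equiv0\bmod12$
and $s\equiv a'-a\bmod15$. Hence $3\mid a'-a$ and $a=a'$. Likewise,
$7\mid b'-b$ and $b=b'$.

Let $x$ be uniform modulo $L$. Given $x\bmod3$, the bits of $E_1$ depend only on
$x\bmod4$, and those of $E_2+a$ only on $x\bmod5$. A single bit of $E_1$ equals
$1$ with conditional probability $\frac14$, whatever $x\bmod3$ is. It is
therefore independent of the collection of all bits of $E_2+a$. The same holds
with the two sets exchanged. Among at most three bits of these two sets, one
set contributes at most one. Their joint law thus does not depend on $a$.
Using the moduli $7,11,13$, the law of at most three bits of the last two sets
does not depend on $b$. The first pair of sets is independent of the second,
as $60$ and $1001$ are coprime.

Fix at most seven bits, and let $\ell^{a,b}$ be their law for $\Ec^{a,b}$. One
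of the two pairs contributes at most three bits. Hence $\ell^{a,b}$ is
independent of $a$ or independent of $b$. In either case,
\begin{equation}\label{eq: trade}
  \ell^{1,1}+\ell^{-1,-1}=\ell^{1,-1}+\ell^{-1,1}.
\end{equation}
Let $\mu,\nu$ be obtained from Lem.~\ref{lem: realize} for the encodings of
$\Ec^{1,1}$ and $\Ec^{1,-1}$. By a), we have $\nu\notin[\mu]$. By a), b) and
\eqref{eq: trade}, we have $\Delta_7(\mu,\nu)=0$. For three bits,
$\ell^{1,1}=\ell^{1,-1}$, which gives $\Delta_3^+(\mu,\nu)=0$. \qed
\end{proof}

Without averaging, no finite order is enough.

\begin{proposition}\label{prop: range}
For every $k$, there are $\mu,\nu\in\Prob$ with $\nu\notin[\mu]$ whose range
features of order $k$ all coincide.
\end{proposition}
\begin{proof}
Any $k$ distinct positions in $\Z/L\Z$ have at least $L/k^2$ disjoint
translates. A uniformly random subset $E$ therefore displays every binary
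pattern on some translate of every such set of positions, except with
probability at most $(2L)^k(1-2^{-k})^{L/k^2}$. For large $L$, more than $2L$
sets have this property. Two of them are not related by a translation or
reflection. Apply Lem.~\ref{lem: realize} to the encodings of the two families
$(E,\emptyset,\emptyset,\emptyset)$, and use a) and b). \qed
\end{proof}

\begin{remark}\label{rem: finite}
Restricting to finitely supported measures does not give a uniform margin at
order seven. Approximate the measures of Prop.~\ref{prop: seven} by finitely
supported $\mu_j,\nu_j$ in the quadratic Wasserstein distance. Then means,
covariances and whitened measures converge, so $\dA(\mu_j,\mu)$ and
$\dA(\nu_j,\nu)$ tend to $0$. By \eqref{eq: upper},
$\Delta_7(\mu_j,\nu_j)\to0$, while $\dA(\mu_j,\nu_j)\to\dA(\mu,\nu)>0$.
\end{remark}

\section{Binary Patterns on a Cyclic Grid}

We need an exact statement on $\Z_M\coloneqq\Z/M\Z$ as a tool. For a single set
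with nonzero first Fourier coefficient, it is due to Gr\"unbaum and Moore
\cite[Thm.~5]{gm}, who suggested that this condition may be unnecessary; see
\cite[\S\,1.1]{kk}. We need families and cannot impose the condition, so we
include a proof. It combines their use of Galois conjugation with a reduction
modulo two.

\begin{lemma}\label{lem: grid}
Let $(U_i)$ and $(V_i)$ be finite families of functions $\Z_M\to\{0,1\}$ with
\begin{equation*}
  \sum_{x\in\Z_M}\prod_{l=1}^4U_{i_l}(x+h_l)
  =\sum_{x\in\Z_M}\prod_{l=1}^4V_{i_l}(x+h_l)
\end{equation*}
for all indices $i_l$ and all $h_l\in\Z_M$. Then there is $s\in\Z_M$ with
$U_i=V_i(\cdot+s)$ for all $i$.
\end{lemma}
\begin{proof}
Let $\zeta\coloneqq e(1/M)$ and $\widehat U(a)\coloneqq\sum_xU(x)\zeta^{ax}$.
Repeating factors shows that the correlations of order two agree, that is,
$\widehat U_i\overline{\widehat U_j}=\widehat V_i\overline{\widehat V_j}$.
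Hence the vectors $(\widehat U_i(a))_i$ and $(\widehat V_i(a))_i$ are nonzero on
the same set $S$, which we may assume to be nonempty. On $S$, we have
$\widehat V_i=c\,\widehat U_i$ with one function $c$ of modulus one. For $k$
prime to $M$, the automorphism $\sigma_k\colon\zeta\mapsto\zeta^k$ of
$\Q(\zeta)$ gives $kS=S$ and $c(ka)=\sigma_kc(a)$. In particular, membership in
$S$ depends only on the order of an element.

By the correlations of order four, $D(a-b)\coloneqq c(a)/c(b)$ is well defined
on $S-S$. It satisfies $D(-h)=1/D(h)$ and $D(kh)=\sigma_kD(h)$, as well as
\begin{equation}\label{eq: cocycle}
  D(h+h')=D(h)D(h')\quad\text{if } b,\ b+h,\ b+h+h'\in S\text{ for some }b.
\end{equation}
Translating all $V_i$ multiplies $c$ and $D$ by a character of our choice.
Write $\Z_M=G\oplus G'$, where $G$ is a $2$-group and $m\coloneqq|G'|$ is odd.

\emph{The even part.}
Let $G_0$ be generated by the $G$-components of the elements of $S$. Call
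$a\in S$ \emph{leading} if its component generates $G_0$. Such elements exist,
and they satisfy $a+2G_0\subset S$. The set $G_1\coloneqq(S-S)\cap G$ lies
between $2G_0$ and $G_0$ and is invariant under units. Hence it equals one of
these two groups.

Every $h\in G_1$ has the form $a-b$ with $a,b\in S$ and $a$ leading. For
$h\in2G_0$, any leading $a$ works. Otherwise, one of $a,b$ is leading in any
representation, and $a-b=(-b)-(-a)$. Thus \eqref{eq: cocycle} applies to all
$h\in G_1$ and $h'\in2G_0$. For $h,h'\in G_1\setminus2G_0$, it applies to the
pair $(-h,h+h')$. So $D$ is a character of $G_1$, and after a translation,
$D=1$ on $G_1$.

Now $c(g+r)=c'(r)$ depends only on the component $r\in G'$. This number is
fixed by all $\sigma_k$ with $k\equiv1\bmod m$, so it lies in
$K\coloneqq\Q(e(1/m))$.

\emph{The odd part.}
Let $g+r\in S$. Then $g+r'\in S$ for each generator $r'$ of $\langle r\rangle$.
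Given $h\in\langle r\rangle$ and $h'\in3\langle r\rangle$, we can choose $r'$
such that $r'$, $r'+h$ and $r'+h+h'$ are all generators. Indeed, at most two
residues are excluded modulo $3$, and at most three modulo each larger prime.
Hence $\langle r\rangle\subset S-S$, the values of $D$ on $\langle r\rangle$ lie
in $K$, and \eqref{eq: cocycle} applies to all such $h,h'$. In particular, $D$
is a character of $3\langle r\rangle$, and $D(h)D(2h)=D(3h)$ is a root of unity.

Fix a prime $\mathfrak p$ of $K$ above $2$. The Frobenius automorphism
$\sigma\colon e(1/m)\mapsto e(2/m)$ fixes $\mathfrak p$ and acts by squaring on
the residue field. Since $D(2h)=\sigma D(h)$, the numbers $D(h)$ and $D(2h)$
have the same $\mathfrak p$-adic valuation, which must be zero. The reduction
$\widetilde D$ modulo $\mathfrak p$ satisfies
$\widetilde D(2h)=\widetilde D(h)^2$ and $\widetilde D(3h)=\widetilde D(h)^3$.
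By \eqref{eq: cocycle}, $\widetilde D(jh)=\widetilde D(h)^j$ for all $j\ge0$.
So $\widetilde D$ is a homomorphism on each $\langle r\rangle$.

For each prime, the Sylow subgroups of the groups $\langle r\rangle$ are nested.
These homomorphisms therefore have a common extension to the group that they
generate. Reduction is bijective on $m$th roots of unity, so this extension
lifts to a character. After a translation by an element of $G'$, which leaves
$D$ on $G$ unchanged, $\widetilde D=1$ on every $\langle r\rangle$. Then
$c'(r)^2=c'(r)/c'(-r)=D(2r)\equiv1$. In characteristic two, this gives
$c'(r)\equiv1\bmod\mathfrak p$.

\emph{Inversion.}
Put $c'(r)\coloneqq1$ where it is undefined. Then
$\widehat V_i(g+r)=c'(r)\widehat U_i(g+r)$ for all $g,r$. Fourier inversion on
$G$ gives, for $x\in G$ and $r\in G'$,
\begin{equation*}
  \sum_{y\in G'}V_i(x+y)\zeta^{ry}=c'(r)\sum_{y\in G'}U_i(x+y)\zeta^{ry}.
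\end{equation*}
We reduce modulo $\mathfrak p$. As $m$ is odd, Fourier inversion on $G'$ is valid
in the residue field. Hence $V_i\equiv U_i\bmod2$, and so $V_i=U_i$. \qed
\end{proof}

\section{Stable Reconstruction of Step Functions}

Let $n\ge16$. An \emph{$n$-step pair} consists of two finite families $(u_i)$,
$(v_i)$ of functions $\T\to\{0,1\}$, all locally constant outside one set $Z$
with $1\le|Z|\le n$. The points of $Z$ need not be separated. The pair is
\emph{$(k,\varepsilon)$-close} if
\begin{equation}\label{eq: close}
  \Bigl|\int_\T\prod_{l=1}^ku_{i_l}(t+t_l)\dd t
  -\int_\T\prod_{l=1}^kv_{i_l}(t+t_l)\dd t\Bigr|\le\varepsilon
\end{equation}
for all $i_l$ and $t_l$. The same then holds for fewer factors. The pair is
\emph{matched} if there is $s\in\T$ such that $u_i(t)=v_i(t+s)$ for all $i$ and
all $t$ outside a set of measure at most $2/n$. We write
$\widehat w(\xi)\coloneqq\int_\T w(t)e(-\xi t)\dd t$.

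Given a modulus $M$, indices $i_1,\dots,i_4$ and integers $h_1,\dots,h_4$, put
\begin{equation}\label{eq: counts}
  P_u(t)\coloneqq\prod_{l=1}^4u_{i_l}\Bigl(t+\frac{h_l}M\Bigr),\qquad
  F_u(y)\coloneqq\sum_{x\in\Z_M}P_u\Bigl(\frac{y+x}M\Bigr),
\end{equation}
and $F\coloneqq F_u-F_v$. Thus $F_u(y)$ is a correlation of the samples on the
grid with offset $y/M$. It is an integer-valued function of $y\in\T$, locally
constant outside $MZ=\{Mz:z\in Z\}$. Since $P_u$ has at most $4n$ jumps, $F_u$
has essential variation at most $4n$. Hence
\begin{equation}\label{eq: coefficients}
  \widehat F_u(j)=M\widehat P_u(jM),\qquad
  |\widehat F_u(j)|\le n/|j|\quad(j\ne0),
\end{equation}
and likewise for $v$.

\begin{lemma}\label{lem: sampling}
Let $M\ge n^2$ and $y_0\notin MZ$. If $F(y_0)=0$ for all choices of $i_l,h_l$ in
\eqref{eq: counts}, then the pair is matched.
\end{lemma}
\begin{proof}
By Lem.~\ref{lem: grid}, there is $s$ with $u_i(t)=v_i(t+s)$ for all $i$ at all
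grid points $t=(y_0+x)/M$. This equality extends to each cell $[t,t+1/M)$ that
avoids $Z\cup(Z-s)$. The other cells have total length at most $2n/M$. \qed
\end{proof}

The direct way to apply this lemma is to place all jumps near the grid.

\begin{proposition}\label{prop: dirichlet}
Every $(4,\exp(-Cn\log n))$-close $n$-step pair is matched.
\end{proposition}
\begin{proof}
Dirichlet's approximation theorem gives a positive multiple $M$ of $n^2$ with
$M\le n^2(40n)^n$ such that $MZ$ lies within $1/(40n)$ of $0$. Then
$F=F(\frac12)$ outside an arc of length $1/(20n)$, and $|F-F(\frac12)|\le8n$
almost everywhere. For a $(4,\varepsilon)$-close pair,
$|\widehat F(0)|\le M\varepsilon$, so $|F(\frac12)|\le M\varepsilon+\frac25$.
If $M\varepsilon\le\frac12$, this integer vanishes, and Lem.~\ref{lem: sampling}
applies. \qed
\end{proof}

To avoid the exponential loss, we leave the jumps where they are and control
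many Fourier coefficients of $F$. Four additional factors in \eqref{eq: close}
give access to $\widehat F(j)$ whenever $jM$ is a signed sum of four frequencies
at which one of the step functions is large. Such frequencies have polynomial
density at arbitrarily fine scales.

\begin{lemma}\label{lem: spectrum}
Let $w\colon\T\to\{0,1\}$ be locally constant outside at most $n$ points. Let
$m$ be a positive integer with $n/m\le\widehat w(0)\le1-n/m$, and put
$R\coloneqq4n^2m$. Then $|\widehat w(\xi)|\ge1/(13R)$ for at least $R/(16n^4)$
integers $\xi\in[1,R]$.
\end{lemma}
\begin{proof}
The function $w$ takes each of its values on an arc of length at least $1/m$.
Hence it changes its value at least twice along almost every coset of
$\frac1m\Z$, and $\|w(\cdot+1/m)-w\|_2^2\ge2/m$. Put
$a(\xi)\coloneqq2\pi\xi|\widehat w(\xi)|\le n$ for $\xi\ge1$. By Parseval's
identity,
\begin{equation*}
  \sum_{\xi\ge1}a(\xi)^2\min\{m^{-2},\xi^{-2}\}\ge\frac1m.
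\end{equation*}
The weights sum to at most $2/m$, so the terms with $a(\xi)<\frac12$ contribute
at most $1/(2m)$. Those with $\xi>R$ contribute at most $n^2/R=1/(4m)$. Each
remaining term is at most $n^2/m^2$. There are thus at least
$m/(4n^2)=R/(16n^4)$ of them, and they satisfy $|\widehat w(\xi)|\ge1/(4\pi R)$.
\qed
\end{proof}

The following statement is contained in \cite[Thm.~1.1]{sanders}.

\begin{theorem}[Sanders]\label{thm: sanders}
Let $S\subset\Z$ be finite and nonempty with $|S+S|\le K|S|$, $K\ge2$. Then
$S+S-S-S$ contains a progression
$\{x_1q_1+\dots+x_dq_d: x_i\in\Z,\ |x_i|\le L_i\}$ of dimension $d\le C\log^6K$
with at least $\exp(-C\log^7K)|S|$ elements.
\end{theorem}

\begin{theorem}\label{thm: step}
Every $(8,\exp(-C\log^7n))$-close $n$-step pair is matched.
\end{theorem}
\begin{proof}
For a large absolute constant $C_1$, let
\begin{equation*}
  m\coloneqq\lceil\exp(C_1\log^7n)\rceil\ge n^3,\qquad R\coloneqq4n^2m,\qquad
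  \varepsilon\coloneqq(13R)^{-5}n^{-6}.
\end{equation*}
It suffices to treat $(8,\varepsilon)$-close pairs.

Suppose first that every $u_i$ has its mean outside $[n/m,1-n/m]$. Then, for
each $i$, both $u_i$ and $v_i$ differ from one common constant on sets of
measure less than $n/m+\varepsilon$. So $u_i=v_i$ for all $i$ on each arc of
$\T\setminus Z$ longer than $n/m+\varepsilon$. The other arcs have total length
at most $2/n$, and the pair is matched.

\emph{Frequencies with nearly constant phase.}
Otherwise, Lem.~\ref{lem: spectrum} applies to some $w=u_i$. Let $S_0$ be the
resulting set of frequencies, let $w'\coloneqq v_i$, and put
$c(\xi)\coloneqq\widehat{w'}(\xi)/\widehat w(\xi)$ for $\xi\in S_0$. The Fourier
transform of \eqref{eq: close} with two factors gives
$\bigl||\widehat{w'}(\xi)|^2-|\widehat w(\xi)|^2\bigr|\le\varepsilon$. Hence
$\bigl||c(\xi)|-1\bigr|\le(13R)^2\varepsilon\le n^{-3}$.

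Divide the unit circle into $7n^3$ equal arcs. There is a set $S\subset S_0$
with $|S|\ge R/(112n^7)$ on which $c/|c|$ stays in one of them. For
$\xi_1,\dots,\xi_4\in S$, the number
$D\coloneqq\overline{c(\xi_1)c(\xi_2)}\,c(\xi_3)c(\xi_4)$ satisfies
$\bigl||D|-1\bigr|\le5n^{-3}$ and $|\arg D|\le2n^{-3}$. Therefore,
\begin{equation}\label{eq: phase}
  |D-1|\le7n^{-3}.
\end{equation}

\emph{Choice of the grid.}
We have $|S+S|\le2R\le224n^7|S|$. This doubling bound does not depend on $m$.
Thm.~\ref{thm: sanders} gives a progression of dimension $d\le C\log^6n$ with at
least $\exp(-C\log^7n)R$ elements, where $C$ does not depend on $C_1$. If $C_1$
is large, this number exceeds $(2n^6+1)^d$. Then $L_i>n^6$ for some $i$ with
$q_i\ne0$. The modulus $M\coloneqq n^2|q_i|$ satisfies
\begin{equation}\label{eq: progression}
  n^2\le M\le2R,\qquad jM\in S+S-S-S\quad\text{for all }|j|\le n^4.
\end{equation}

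\emph{Comparison of the sampled correlations.}
Consider any $F$ from \eqref{eq: counts} for this modulus. First,
$|\widehat F(0)|\le M\varepsilon\le n^{-6}$. For $1\le|j|\le n^4$, write
$jM=\xi_1+\xi_2-\xi_3-\xi_4$ by \eqref{eq: progression}. Integrating the
eighth-order correlation $\int P_u(t)\prod_{l=1}^4w(t+s_l)\dd t$ against
$e(\xi_1s_1+\xi_2s_2-\xi_3s_3-\xi_4s_4)$ yields
\begin{equation*}
  \widehat P_u(jM)\,\overline{\widehat w(\xi_1)\widehat w(\xi_2)}\,
  \widehat w(\xi_3)\widehat w(\xi_4).
\end{equation*}
By \eqref{eq: close}, the same expression for $P_v$ and $w'$ differs from this
one by at most $\varepsilon$. Dividing by the four coefficients of $w$ gives
$|\widehat P_u(jM)-D\widehat P_v(jM)|\le(13R)^4\varepsilon$. With
\eqref{eq: coefficients} and \eqref{eq: phase}, we obtain
\begin{equation*}
  |\widehat F(j)|\le|D-1|\,|\widehat F_v(j)|+M(13R)^4\varepsilon
  \le\frac7{n^2|j|}+\frac1{n^6}\le\frac8{n^2|j|}.
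\end{equation*}
For $|j|>n^4$, we use $|\widehat F(j)|\le2n/|j|$. Since $n\ge16$, Parseval's
identity gives
\begin{equation*}
  \|F\|_2^2\le n^{-12}+211n^{-4}+8n^{-2}<1/n.
\end{equation*}
Fix an arc of $\T\setminus MZ$ of length at least $1/n$. On it, $F$ is a
constant integer, and hence zero. The arc does not depend on $i_l,h_l$, so
Lem.~\ref{lem: sampling} applies. \qed
\end{proof}

\section{Complete Features and Margins on Affine Classes}

We pass from loops to step functions by thresholding distances. Whitening
enters through Lem.~\ref{lem: loop}: every $X_\mu$ has length at most $2\pi$,
which bounds the number of jumps uniformly in $\mu$. Let $\varepsilon_4(n)$ and
$\varepsilon_8(n)$ be the tolerances in Prop.~\ref{prop: dirichlet} and
Thm.~\ref{thm: step}, respectively.

\begin{proposition}\label{prop: loops}
Let $k\in\{4,8\}$, let $N$ be a positive integer, and put $n\coloneqq38N^2$. If
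two loops satisfy $\Delta_k^+(f,g)\le(\varepsilon_k(n)/17n)^2$, then
$\sup_t\|f(t)-g(t+s)\|\le11/N$ for some $s\in\T$.
\end{proposition}
\begin{proof}
Put $\delta\coloneqq\varepsilon_k(n)/(17n)$ and $z_i\coloneqq f(i/N)$ for
$1\le i\le N$. The $2N$ functions $\varphi_i\coloneqq\|f-z_i\|$ and
$\psi_i\coloneqq\|g-z_i\|$ have variation at most $2\pi$. For a level $r$, let
$Z$ be the set where one of them equals $r$, and let $Y$ be the set where one of
them is within $\delta$ of $r$.

For $r$ uniform in $(4/N,5/N)$, Banach's indicatrix formula bounds the expected
cardinality of $Z$ by $4\pi N^2$. By Fubini's theorem, the expected measure of
$Y$ is at most $4N^2\delta$. By Markov's inequality, we can fix $r$ such that
$|Z|\le n$ and $Y$ has measure at most $n\delta$. Then
$u_i\coloneqq\one_{\{\varphi_i<r\}}$ and $v_i\coloneqq\one_{\{\psi_i<r\}}$ form
an $n$-step pair.

Replace the threshold by the ramp that decreases linearly from $1$ to $0$ on
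$[r-\delta,r]$. This changes each of the two integrals in \eqref{eq: close} by
at most $kn\delta$. A product of $k$ ramps is a $\delta^{-1}$-Lipschitz function
on $H^k$. Hence the left side of \eqref{eq: close} is at most
$2kn\delta+\delta^{-1}\Delta_k^+(f,g)\le17n\delta=\varepsilon_k(n)$. The pair is
therefore matched by some $s$.

For each $t$, some $i$ satisfies $\varphi_i(t)\le\pi/N<r$. Outside a set of
measure at most $2/n$, this implies $\psi_i(t+s)<r$, and so
$\|f(t)-g(t+s)\|<10/N$. The left side is $4\pi$-Lipschitz in $t$. Thus it is at
most $10/N+8\pi/n\le11/N$ everywhere. \qed
\end{proof}

Reflections are handled by doubling the order. This is a quantitative
counterpart of the passage to normal subgroups in exact reconstruction
\cite{rs}. We write $\check g(t)\coloneqq g(-t)$.

\begin{lemma}\label{lem: reflection}
For loops $f,g$ and $\eta\coloneqq\Delta_{2k}(f,g)$, we have
\begin{equation*}
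  \min\{\Delta_k^+(f,g),\Delta_k^+(f,\check g)\}\le\eta+3\sqrt{k\eta}.
\end{equation*}
\end{lemma}
\begin{proof}
Consider tests $\tau=(\Phi,\mathbf t)$ of order $k$ with $\Phi$ $1$-Lipschitz.
Loops take values in the unit sphere, so we may subtract $\Phi(0)$ and truncate
to have $|\Phi|\le k$. Write the rotation averages of $\tau$ for $f$ and
$\check f$ as $a(\tau)+x(\tau)$ and $a(\tau)-x(\tau)$. Write those for $g$ and
$\check g$ as $b(\tau)\pm y(\tau)$. Then $a$ and $b$ are the averages over
$\Orth$, so $|a-b|\le\eta$.

For two tests, the function $\Phi\otimes\Phi'$ is $k$-Lipschitz on $H^{2k}$.
Evaluate it at the angles $(\mathbf t,\mathbf t'+s)$, and average over $\Orth$
and over $s\in\T$. For $f$, the result is $a(\tau)a(\tau')+x(\tau)x(\tau')$.
Comparing with $g$ gives $|x(\tau)x(\tau')-y(\tau)y(\tau')|\le3k\eta$. For
$\alpha\coloneqq x-y$ and $\beta\coloneqq x+y$, it follows that
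\begin{equation*}
  |\alpha(\tau)\beta(\tau')+\alpha(\tau')\beta(\tau)|\le6k\eta,\qquad
  |\alpha(\tau)\beta(\tau)|\le3k\eta.
\end{equation*}
By the second bound, the two summands in the first have a product of modulus at
most $(3k\eta)^2$. So one has modulus at most $3k\eta$, and both at most
$9k\eta$. Hence $\sup|\alpha|\cdot\sup|\beta|\le9k\eta$. Finally,
$\Delta_k^+(f,g)\le\eta+\sup|\alpha|$ and
$\Delta_k^+(f,\check g)\le\eta+\sup|\beta|$. \qed
\end{proof}

\begin{theorem}\label{thm: main}
The mean features of order $k$ separate all affine classes in $\Prob$ if and
only if $k\ge8$. Moreover, there is an absolute constant $C$ such that, for all
$\mu,\nu\in\Prob$ and $0<\gamma\le\frac12$ with $\dA(\mu,\nu)\ge\gamma$,
\begin{enumerate}
\item[i)] $\Delta_8(\mu,\nu)>\exp\bigl(-C\gamma^{-2}\log(1/\gamma)\bigr)$,
\item[ii)] $\Delta_{16}(\mu,\nu)>\exp\bigl(-C\log^7(1/\gamma)\bigr)$.
\end{enumerate}
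For orientation-preserving affine classes and averages over rotations, the
exact order is four. If $\dA^+(\mu,\nu)\ge\gamma$, the bounds \textup{i)} and
\textup{ii)} hold for $\Delta_4^+$ and $\Delta_8^+$, respectively.
\end{theorem}
\begin{proof}
By Lem.~\ref{lem: loop}, $f\coloneqq X_\mu$ and $g\coloneqq X_\nu$ are loops.
Let $N\coloneqq\lceil12/\gamma\rceil$, $n\coloneqq38N^2$, and
$\omega_k\coloneqq(\varepsilon_k(n)/17n)^2$ for $k\in\{4,8\}$. Then
$\log(1/\omega_4)\le C\gamma^{-2}\log(1/\gamma)$ and
$\log(1/\omega_8)\le C\log^7(1/\gamma)$.

If $\dA^+(\mu,\nu)\ge\gamma>11/N$, then $\Delta_k^+(f,g)>\omega_k$ by
Prop.~\ref{prop: loops}. This proves the bounds for rotations. If
$\dA(\mu,\nu)\ge\gamma$, the same argument also applies to $\check g$.
Lem.~\ref{lem: reflection} then gives $\Delta_{2k}(f,g)>(\omega_k/10)^2$, which
proves i) and ii). In particular, the orders eight and four suffice.
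By Prop.~\ref{prop: seven}, the orders seven and three do not. \qed
\end{proof}

For $c$ templates at mutual distance at least $\gamma$, part ii) gives a vector
of $\binom c2$ scalar features that separates them in the maximum norm by
$\omega\coloneqq\exp(-C\log^7(1/\gamma))$. By \eqref{eq: upper}, the
nearest-template rule for this vector is correct for every query within
$\dA$-distance $\omega/32$ of a template.

All mean features of a given order can also be collected in one explicit kernel
of Haar integration type \cite{hb}. It replaces the optimization over $\Orth$ by
the integral of a $k$th power.

\begin{corollary}\label{cor: kernel}
For every integer $k\ge1$, the function
\begin{equation*}
  \mathcal K_k(\mu,\nu)\coloneqq\int_{\Orth}
  \Bigl(\int_\T\exp\langle X_\mu(t),X_\nu(Ot)\rangle\dd t\Bigr)^k\dd O
\end{equation*}
is an affine-invariant positive semidefinite kernel on $\Prob$. Its feature map
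is injective on affine classes if and only if $k\ge8$.
\end{corollary}
\begin{proof}
For $x\in H^k$, let $\phi(x)\coloneqq\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{j!}$,
so that $\langle\phi(x),\phi(y)\rangle=\exp\langle x,y\rangle$. Put
$\mathcal F_\mu(\mathbf t)\coloneqq\int\phi\dd\Lambda_{X_\mu}(\mathbf t)$, which
is continuous in $\mathbf t$. By Fubini's theorem and Haar invariance,
$\mathcal K_k(\mu,\nu)=\int_{\T^k}
\langle\mathcal F_\mu(\mathbf t),\mathcal F_\nu(\mathbf t)\rangle\dd\mathbf t$.
Now $\mathcal F_\mu=\mathcal F_\nu$ means that $\Lambda_{X_\mu}(\mathbf t)$ and
$\Lambda_{X_\nu}(\mathbf t)$ have the same moments for every $\mathbf t$. These
laws have compact support. By the Stone--Weierstrass theorem, this is equivalent
to $\Delta_k(\mu,\nu)=0$, and Thm.~\ref{thm: main} applies. \qed
\end{proof}

\section{Conclusion}

Averaging over directions loses no information about a planar affine class once
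eight whitened slices are evaluated jointly, and this number is optimal.
Features that use only the attained values fail at every finite order. With
sixteen slices, the margin is quasi-polynomial in the metric of \cite{sbk},
uniformly over all measures. We do not claim that the two margin bounds are
sharp. It remains open whether the quasi-polynomial bound already holds at order
eight, and whether some fixed order gives a polynomial margin.

\begin{thebibliography}{99}

\bibitem{bbb1}
Beckmann, M., Beinert, R., Bresch, J.: Max-normalized Radon cumulative
distribution transform for limited data classification. In: SSVM 2025. LNCS,
vol.~15667, pp.~241--254. Springer (2025)

\bibitem{bbb2}
Beckmann, M., Beinert, R., Bresch, J.: Generalizations of the normalized Radon
cumulative distribution transform for limited data recognition. J. Math. Imaging
Vis. \textbf{68}, 45 (2026)

\bibitem{bbb3}
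Beckmann, M., Beinert, R., Bresch, J.: Normalized Radon cumulative distribution
transforms for invariance and robustness in optimal transport based image
classification. SIAM J. Imaging Sci. \textbf{19}, 677--709 (2026)

\bibitem{bonneel}
Bonneel, N., Rabin, J., Peyr\'e, G., Pfister, H.: Sliced and Radon Wasserstein
barycenters of measures. J. Math. Imaging Vis. \textbf{51}, 22--45 (2015)

\bibitem{casper}
Casper, W.R., Orozco, B.: Reconstructing rational functions on finite abelian
groups with higher autocorrelations. arXiv:2503.21022 (2025)

\bibitem{gm}
Gr\"unbaum, F.A., Moore, C.C.: The use of higher-order invariants in the
determination of generalized Patterson cyclotomic sets. Acta Cryst. A
\textbf{51}, 310--323 (1995)

\bibitem{hb}
Haasdonk, B., Burkhardt, H.: Invariant kernel functions for pattern analysis and
machine learning. Mach. Learn. \textbf{68}, 35--61 (2007)

\bibitem{jk}
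Jaming, P., Kolountzakis, M.N.: Reconstruction of functions from their triple
correlations. arXiv:math/0207051 (2002)

\bibitem{kk}
Keleti, T., Kolountzakis, M.N.: On the determination of sets by their triple
correlation in finite cyclic groups. arXiv:math/0603415 (2006)

\bibitem{kolouri}
Kolouri, S., Park, S.R., Rohde, G.K.: The Radon cumulative distribution
transform and its application to image classification. IEEE Trans. Image
Process. \textbf{25}, 920--934 (2016)

\bibitem{pebody}
Pebody, L.: The reconstructibility of finite abelian groups. Combin. Probab.
Comput. \textbf{13}, 867--892 (2004)

\bibitem{prs}
Pebody, L., Radcliffe, A.J., Scott, A.D.: Finite subsets of the plane are
18-reconstructible. SIAM J. Discrete Math. \textbf{16}, 262--275 (2003)

\bibitem{rs}
Radcliffe, A.J., Scott, A.D.: Reconstructing under group actions. Graphs Combin.
\textbf{22}, 399--419 (2006)

\bibitem{sanders}
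Sanders, T.: On the Bogolyubov--Ruzsa lemma. Anal. PDE \textbf{5}, 627--655
(2012)

\bibitem{sbk}
Sonis, C., Bresch, J., Kutyniok, G.: From affine transformations to orthogonal
orbits: a Radon--CDT metric on affine classes. arXiv:2611.40043 (2026)

\end{thebibliography}
\end{document}
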